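# A SHORT PROOF OF THE BOUNDARY EXPANSIONS FOR A REFLECTED KERNEL DISTRIBUTION FUNCTION ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almi and Sayah obtained the bias and variance of a generalized reflection estimator of a distribution function near the right end point of its support. We give a short proof of their theorem. The kernel is a bounded symmetric density on $[-1,1]$, the density of the data is differentiable at the end point, and the transformation is continuous and strictly increasing, and is twice differentiable and tangent to the identity at that point. The bias is written exactly as $H(ES)-EH(S)$, for one function $H$ and one small random variable $S$, so it has no first order term. The variance is computed from the complement of the estimator, for which only a leading term is needed.

**Keywords:** Kernel distribution function estimator, Generalized reflection, Boundary bias, Variance expansion.

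**AMS Subject Classification:** 62G05, 62G20.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent copies of a random variable $X$ with values in $[0,1]$, density $f$ and distribution function $F$. The empirical distribution function $F_n(x)$ is unbiased and has variance $F(x)(1-F(x))/n$. Its smoothed version, studied by Nadaraya [10], is

$$F_C(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),\qquad K(t)=\int_{-\infty}^tk(v)\,dv,$$

where $k$ is a symmetric density and $h=h_n\to0$. For smooth $F$, the bias of $F_C$ at an interior point is $O(h^2)$ (Azzalini [3]). At $x=1-ch$ with $0\le c<1$, it is in general of order $h$.

Reflecting the data in the end point removes this first order term. For densities, reflection was combined with a transformation of the data by Zhang, Karunamuni and Jones [13] and by Karunamuni and Alberts [5]. Koláček and Karunamuni [6, 7] carried the method over to distribution functions. Tenreiro [11, 12] used boundary kernels instead, and Moriyama [8] reviews both kinds of correction. Almi and Sayah [2, Theorem 2.1] found the bias and variance of the generalized reflection estimator (1) below. Their proof, the only one of that theorem known to us, expands five integrals separately. It splits their ranges, transfers Taylor expansions between $x$ and $1$, and expands the transformed density $(f\circ g^{-1})/(g'\circ g^{-1})$.

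The purpose of this note is to prove the same theorem without those steps. Two observations suffice. First, the bias equals $H(ES)-EH(S)$, where $|S|\le2h$ and $H$ has the same slope on both sides of $0$. The linear part of $H$ therefore drops out. Second, only observations within $2h$ of the end point contribute to one minus the estimator. In the variance we may therefore replace $f$ by a constant and the transformation by the identity before computing any integral.

The tools are not new. Writing the mean of a kernel estimator as an average of shifts of $F$ is classical; see [4, 12], and [1] for the language of random shifts. Mynbaev and Martins-Filho [9] treat boundary correction for densities as the estimation of an extension of the target, and $H$ is an extension of this kind. The difference of two kernel terms in (8) is the usual form of a reflection estimator at a left end point [4, Section 5]. Our contribution is the short argument obtained by combining these ideas.

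Section 2 contains the theorem, its proof and a corollary giving closed forms for the constants. Section 3 gives an example and Section 4 concludes.

## 2. Main results

Derivatives at $1$ are taken from the left. The density and the kernel satisfy the following assumptions.

- $A_1$: $f$ is differentiable at $1$.
- $A_2$: $k$ is a bounded symmetric probability density that vanishes outside $[-1,1]$.

The estimator of [2] is

$$F_G(x)=\frac1n\sum_{i=1}^n\left\{K\Big(\frac{x-X_i}{h}\Big)+K\Big(\frac{x-2+g(X_i)}{h}\Big)\right\},\tag{1}$$

where the transformation $g$ satisfies the following.

- $H_1$: $g:[0,1]\to[0,1]$ is continuous and strictly increasing.
- $H_2$: $g(1)=g'(1)=1$, and $g''(1)$ exists.

These conditions ask for no more than [2] does. There $F''$ is taken to be continuous near $1$, which implies $A_1$, and $g''(1)$ appears in the statement of the theorem. The further conditions $f(1)\ne0$ and $h<1/2$ of [2] need not be imposed.

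**Theorem 2.1** (Asymptotic properties; Almi and Sayah [2])**.** *Assume $A_1$, $A_2$, $H_1$ and $H_2$, and let $x=1-ch$ with $0\le c<1$. As $h\to0$,*

$$\operatorname{Bias}F_G(x)=h^2B(c)+o(h^2),\tag{2}$$

$$\operatorname{Var}F_G(x)=\frac{F(x)(1-F(x))}{n}+\frac hn\,f(1)\,C(c)+O\Big(\frac{h^2}{n}\Big),\tag{3}$$

*where*

$$B(c)=\frac{c^2}{2}f'(1)+\int_{-1}^{-c}K(t)\big(2cf'(1)-f(1)g''(1)(t+c)\big)dt-f'(1)\int_{-c}^{c}tK(t)\,dt,\tag{4}$$

$$C(c)=-c+\int_{-1}^{c}K^2(t)\,dt+\int_{-1}^{-c}\big(K^2(t)-2K(t)\big)dt+2\int_{-1}^{-c}K(t)K(-2c-t)\,dt.\tag{5}$$

*For a fixed $g$, both remainders are uniform in $c$.*

In [2] the remainder in (3) is $o(h/n)$, and uniformity is not stated.

*Proof.* Put $a=f(1)$, $b=f'(1)$ and $\gamma=g''(1)$. By $A_1$, $H_2$ and Taylor's formula, as $u\downarrow0$,

$$1-F(1-u)=au-\tfrac b2u^2+o(u^2),\tag{6}$$

$$1-g(1-u)=u-\tfrac\gamma2u^2+o(u^2).\tag{7}$$

Let $U=1-X$ and $V=1-g(X)$. Since $1-K(t)=K(-t)$, the complement $1-F_G(x)$ is the average of $n$ independent copies of

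$$W=K(c-U/h)-K(-c-V/h).\tag{8}$$

*The bias.* Let $T$ have density $k$ and be independent of $X$. Set

$$S=h(c+T),\qquad H(s)=P(U\le s)-P(V\le-s).$$

The two terms in (8) are $P(U\le S\mid X)$ and $P(V\le -S\mid X)$, so $EW=EH(S)$. Also $1-F(x)=H(ch)=H(ES)$. Hence

$$\operatorname{Bias}F_G(x)=H(ES)-EH(S).\tag{9}$$

For small $s\ge0$, the value $H(s)=P(U\le s)$ is given by (6) at $u=s$. By $H_1$, the value $-H(-s)=P(V\le s)$ is given by (6) at the solution $u$ of $1-g(1-u)=s$. By (7), this solution is $u=s+\frac\gamma2s^2+o(s^2)$. Writing $s_\pm=\max(\pm s,0)$, we obtain

$$H(s)=as-\tfrac b2\,s_+^2-\tfrac{a\gamma-b}{2}\,s_-^2+o(s^2),\qquad s\to0.\tag{10}$$

The linear term cancels in (9). Since $|S|\le2h$,

$$\operatorname{Bias}F_G(x)=\frac{h^2}{2}\Big\{b\big(E(c+T)_+^2-c^2\big)+(a\gamma-b)\,E(c+T)_-^2\Big\}+o(h^2).\tag{11}$$

*The variance.* By (10), $EW=O(h)$ and $F(x)(1-F(x))=ach+O(h^2)$. It remains to find the leading term of $EW^2$.

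For small $h$, (7) and the monotonicity of $g$ show that $U\ge2h$ implies $V\ge h$, and then both terms of (8) vanish. On the range $0\le U<2h$, the density of $U$ is $a+O(h)$, and $V=U+O(h^2)$. As $k$ is bounded, $K$ is Lipschitz. So, uniformly on this range,

$$W=w(U/h)+O(h),\qquad\text{where } w(u)=K(c-u)-K(-c-u).$$

Thus $EW^2=ah\int_0^2w^2(u)\,du+O(h^2)$, and

$$n\operatorname{Var}F_G(x)=EW^2-(EW)^2=F(x)(1-F(x))+ah\Big(\int_0^2w^2(u)\,du-c\Big)+O(h^2).\tag{12}$$

None of the error bounds depends on $c$.

*The constants.* We now rewrite (11) and (12) in the notation of (4) and (5). By Fubini's theorem, $\frac12E(r-T)_+^2=\int_{-1}^r(r-t)K(t)\,dt$. Taking $r=\pm c$ and using the symmetry of $T$, the coefficient of $h^2$ in (11) becomes

$$-\frac{bc^2}{2}+b\int_{-1}^{c}(c-t)K(t)\,dt+(b-a\gamma)\int_{-1}^{-c}(c+t)K(t)\,dt.$$

On $[-1,-c]$ the integrands add up to $K(t)(2cb-a\gamma(t+c))$. Since $\int_{-c}^cK(t)\,dt=c$, the whole expression equals (4). Finally, expanding the square gives

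$$\int_0^2w^2(u)\,du=\int_{-1}^{c}K^2(t)\,dt+\int_{-1}^{-c}K^2(t)\,dt-2\int_{-1}^{-c}K(t)K(2c+t)\,dt.$$

This equals $C(c)+c$, because $K(2c+t)=1-K(-2c-t)$. □

The expressions (11) and (12) also lead to closed forms, which show the sign of the variance correction.

**Corollary 2.1.** *Under the assumptions of Theorem 2.1, let $T$ and $T'$ be independent with density $k$. Then*

$$B(c)=\tfrac12f'(1)\,ET^2+\tfrac12\big(f(1)g''(1)-2f'(1)\big)E(T-c)_+^2,$$

$$C(c)=-E\min\big(c,\tfrac12|T-T'|\big).$$

*In particular, $C(c)<0$ for $c>0$. Fix $c\in(0,1)$ and suppose that $f(1)>0$ and $B(c)\ne0$. Then the sum $h^4B(c)^2+hf(1)C(c)/n$ of the leading terms of $\operatorname{MSE}F_G(x)-\operatorname{MSE}F_n(x)$ is smallest at*

$$h=\left(\frac{-f(1)\,C(c)}{4nB(c)^2}\right)^{1/3},$$

*which is the bandwidth of* [2, Corollary 2.1].

*Proof.* For $B(c)$, substitute into (11) the identities

$$E(c+T)_+^2+E(c+T)_-^2=c^2+ET^2,\qquad E(c+T)_-^2=E(T-c)_+^2.$$

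For $C(c)$, note that $w(u)=P(|T+u|\le c)$ is even and vanishes for $|u|\ge2$. Two intervals of length $2c$ centred at $-T$ and $-T'$ overlap in length $(2c-|T-T'|)_+$. Therefore

$$\int_0^2w^2(u)\,du=\frac12\int_{\mathbb R}P\big(|T+u|\le c,\ |T'+u|\le c\big)\,du=E\big(c-\tfrac12|T-T'|\big)_+ .$$

Subtracting $c$ gives the formula. The last assertion follows by differentiating in $h$. □

## 3. An example

The simulations in [2] use the Epanechnikov kernel $k(t)=\frac34(1-t^2)_+$ and the transformation

$$g(t)=t-\lambda t(1-t)^2,\qquad\lambda=\int_{-1}^{-c}K(t)\,dt=\frac{(1-c)^3(3+c)}{16}.$$

Here $g'\ge1-\lambda>0$ on $[0,1]$, $g(1)=g'(1)=1$ and $g''(1)=-2\lambda$. So Theorem 2.1 applies for each fixed $c$ and every $f$ satisfying $A_1$.

For this kernel, $ET^2=1/5$ and $E(T-c)_+^2=(1-c)^4(4+c)/40$. The variable $\frac12|T-T'|$ has density $\frac{12}{5}(1-5z^2+5z^3-z^5)$ on $[0,1]$. Corollary 2.1 gives

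$$B(c)=\frac{f'(1)}{10}-\big(\lambda f(1)+f'(1)\big)\frac{(1-c)^4(4+c)}{40},$$

$$C(c)=-c+\frac65c^2-c^4+\frac35c^5-\frac{2}{35}c^7.$$

As $c\to1$, these tend to $f'(1)/10$ and $-9/35$, in agreement with the interior expansions of $F_C$.

## 4. Conclusions

The theorem of Almi and Sayah follows from the exact identity (9), the expansion (10) and the leading term of one second moment. The first order bias vanishes because the condition $g'(1)=1$ gives $H$ equal slopes on the two sides of $0$. The transformation does not appear in the variance constant because it moves the contributing observations by only $O(h^2)$.
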